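# Finite Memory Acts as Limited Attention in Rapidly Sampled POMDPs: One Observation Channel per Factor √H of Memory States

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision-maker controls an $N$-state partially-observed Markov decision process with a time-invariant $M$-state probabilistic automaton. We determine the limit of the best attainable performance when the system is rapidly sampled. In this regime the discount factor is $1-1/H$. State changes and strongly informative observations have probability $O(1/H)$ per step, all other observations have likelihood ratios $1+O(H^{-1/2})$, and $H\to\infty$ with the remaining data fixed.

If $M=H^{\gamma}$ with $r/2<\gamma<(r+1)/2$ for an integer $r\ge0$, the optimum converges to the value of a classical continuous-time problem. In that problem memory is unlimited, but only $r$ linear combinations of the weak signals may be watched at a time. Limiting performance is therefore a staircase function of $\gamma$, and it can have $N$ distinct levels.

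Deterministic automata attain the same levels, provided the weak observations take at least two values. The undiscounted problem also has a staircase, provided all unobserved transition rates are positive. We do not determine the performance at the exponents where the steps occur.

---

An optimal strategy for a partially-observed Markov decision process (POMDP) generally needs unbounded memory. Platzman [15] proposed restricting the decision-maker (DM) to a probabilistic automaton with $M$ states, optimizing the automaton, and enlarging $M$ until performance is satisfactory. Bounded policy iteration [16] follows the same approach.

The approach leaves two questions open. How much performance does a given amount of memory buy, and what should the memory be used for? Dynamic programming does not answer them, since a DM who forgets has a nonclassical information pattern. Optimizing the automaton is NP-hard [17].

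Exact answers are known in special cases, notably the testing of two hypotheses [8, 18]; see [3] for a survey. For general POMDPs, finite memory is known to be nearly optimal [5], and there are error bounds for particular designs [10] and information-theoretic limits based on Fano's inequality [12]. For several streams of coin tosses, Braverman, Garg and Woodruff [4] prove lower bounds on the number of bits. Their bounds hold up to constant factors, and so leave the exponent of $M$ undetermined.

This paper answers both questions, asymptotically, for systems that are sampled much faster than they change. If the effective horizon is $H$ steps, each factor $\sqrt H$ in the number of memory states is worth exactly one scalar observation channel. The nonclassical design problem then reduces to a classical problem of choosing what to watch. The result holds for each system in the class, and it allows decisions to affect both the dynamics and the sensors.

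To see where $\sqrt H$ comes from, suppose that each of two hidden bits gives its own coin a bias $\pm H^{-1/2}$, and that both coins are tossed at every step. Learning one bit in $H$ steps calls for a counter with about $\sqrt H$ positions. Running two counters together calls for about $H$ states.

A DM with a little more than $\sqrt H$ states can count one coin for a while, store a rough summary, and reuse the counter for the other coin. With $H^{0.99}$ states one might expect to do much better, perhaps with two slightly coarse counters or a nonlinear encoding. We prove that no such scheme gains anything in the limit.

Section 1 defines the model, and Section 2 states the main theorem. Section 3 bounds the performance of every automaton, and Section 4 constructs automata that meet the bound. Section 5 treats undiscounted performance. Section 6 gives an example in which all the levels differ, and Section 7 discusses sources and limitations. A geometric lemma is proved in the appendix.

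## 1. THE MODEL

### The Rapidly Sampled POMDP

There are $N\ge2$ internal states and finitely many decisions $k$. An observation is either *ordinary*, $\ell\in\{1,\dots,L\}$, or one of finitely many *alarms* $a\ne0$. There need not be any alarms.

State distributions are row vectors in the simplex $\Pi$. We write $|p|$ for the sum of the entries of a nonnegative vector, and $\circ$ for the entrywise product.

The following data are fixed for each $k$.

- Rewards $q_i(k)\in[0,1]$.
- Nonnegative $N\times N$ matrices $R(a|k)$, giving the rates of transitions that raise alarm $a$.
- A matrix $R(0|k)$ whose off-diagonal entries are the rates of unobserved transitions. Its diagonal is chosen so that $R(0|k)+\sum_{a\neq0}R(a|k)$ has zero row sums.
- A strictly positive distribution $\lambda(\cdot|k)$ on ordinary observations.
- Vectors $c_i(k)\in\mathbb R^{L-1}$, which form the rows of a matrix $\Gamma(k)$.

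Choose vectors $\xi(k,\ell)\in\mathbb R^{L-1}$ with mean zero and identity covariance under $\lambda(\cdot|k)$. For small $h>0$, the probability of moving from $i$ to $j$ and emitting a given observation is

$$P_{ij}(a|k)=h^2R_{ij}(a|k),\qquad P_{ij}(\ell|k)=\big(\delta_{ij}+h^2R_{ij}(0|k)\big)\,\lambda(\ell|k)\,\big(1+h\,c^h_j(k)\cdot\xi(k,\ell)\big), \tag{1.1}$$

where $c^h_j(k)=c_j(k)+O(h)$. The coordinates of $\xi$ span the mean-zero functions of $\ell$, so (1.1) allows any first-order perturbation of $\lambda$. The discount factor and horizon are

$$\beta=1-h^2,\qquad H=h^{-2}. \tag{1.2}$$

### The Decision Strategy

An $M$-state automaton $\phi$ in memory state $m$ makes decision $k$ with probability $\phi(k|m)$. After observation $o$, it enters memory state $m'$ with probability $\phi(m'|m,k,o)$. The automaton may depend on $h$ in any way.

Its normalized performance from internal state $i$ and memory state $m$ is

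$$v_{(i,m)}(\phi)=(1-\beta)\,E\sum_{t\ge0}\beta^tq_{i_t}(k_t).$$

The quantity to be determined is

$$J_M(\pi)=\sup_\phi\ \max_m\ \sum_i\pi_iv_{(i,m)}(\phi). \tag{1.3}$$

Truncating histories shows that $J^*(\pi)=\sup_MJ_M(\pi)$ is the unrestricted optimum.

## 2. THE LIMITED-ATTENTION PROBLEM

Let the internal state $i_t$ and the alarms evolve in continuous time with the rates $R(\cdot|k_t)$. Let

$$dy_t=c_{i_t}(k_t)\,dt+d\omega_t,$$

where $\omega$ is a standard Brownian motion in $\mathbb R^{L-1}$.

**Definition 1.** An *$r$-channel plan* is a finite rooted tree. Each non-leaf node specifies a duration $t>0$, a decision $k$, and a matrix $U$ with at most $r$ orthonormal columns in $\mathbb R^{L-1}$.

The DM holds decision $k$ for time $t$. It then learns the first alarm of that interval, if any, and the *reading*, which is the increment of $U^{T}y$ over the interval. A Borel function of these selects a child. Rewards stop at a leaf.

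A plan earns $E\int e^{-t}q_{i_t}(k_t)\,dt=\pi\alpha$ for some vector $\alpha\in[0,1]^N$. Define

$$V_r(p)=\sup\{p\alpha:\ \alpha\text{ belongs to an }r\text{-channel plan}\},\qquad p\in\mathbb R^N_+. \tag{2.1}$$

This function is convex, positively homogeneous and 1-Lipschitz for the $\ell_1$ norm. The size of the tree is unrestricted, so (2.1) is a sensor-selection problem with no limit on recall.

**Theorem 1.** *Fix the data of Section 1, an integer $r\ge0$, and $\varepsilon,\eta>0$. There is a constant $C$ such that the following hold for all sufficiently large $H$.*

*(a) If $M\le H^{(r+1-\eta)/2}$, then $J_M(\pi)\le V_r(\pi)+\varepsilon$ for all $\pi$. When $r\ge N-1$, this holds for every $M$.*

*(b) There is an automaton with at most $CH^{r/2}$ states such that $\max_m\sum_i\pi_iv_{(i,m)}\ge V_r(\pi)-\varepsilon$ for all $\pi$.*

*(c) If $L\ge2$, a deterministic automaton with at most $CH^{r/2}\log H$ states has the same guarantee.*

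Part (a) is proved in Section 3, and parts (b) and (c) in Section 4. The following consequences are immediate.

**Corollary 1.** *Let $H\to\infty$ with the data fixed.*

*(i) If $\log M/\log H\to\gamma<\infty$ and $2\gamma$ is not an integer, then, uniformly in $\pi$,*

$$J_M(\pi)\to V_{\lfloor2\gamma\rfloor}(\pi). \tag{2.2}$$

*The optimum of the least-favorable-prior criterion of [15] converges to $\min_\pi V_{\lfloor2\gamma\rfloor}(\pi)$.*

*(ii) $J^*\to V_{N-1}$ uniformly, and $V_r=V_{N-1}$ for $r\ge N-1$.*

*(iii) If $r\ge1$ and $V_{r-1}(\pi)<v<V_r(\pi)$, the least $M$ with $J_M(\pi)\ge v$ lies between $H^{r/2-o(1)}$ and $O(H^{r/2})$.*

Thus a performance target strictly between two consecutive levels costs $(r/2+o(1))\log_2H$ bits, with $r$ an integer.

## 3. PERFORMANCE BOUNDS

The proof of Theorem 1(a) has three steps. We first replace $V_r$ by a smooth function that satisfies a Bellman inequality. We then derive an identity balancing what an automaton learns against what it forgets. Finally we show that, with few memory states, the net gain of information is locally confined to $r$ directions.

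### Notation

Identify the affine hull of $\Pi$ with $\mathbb R^d$, where $d=N-1$. Derivatives of functions on $\Pi$ are taken in this space. Write $A:B=\operatorname{tr}(AB)$ and $A[x]=x^TAx$. For a positive semidefinite matrix, $\Lambda_r$ denotes the sum of its $r$ largest eigenvalues, or its trace if $r$ exceeds its size.

For $b\in\Pi$ put

$$\sigma_k(b)=(\operatorname{diag}b-b^Tb)\,\Gamma(k).$$

The columns of this matrix are tangent to $\Pi$. Let $b^a$ be the normalization of $bR(a|k)$, and define

$$\mathcal L_kw(b)=\nabla w(b)\cdot\Big(bR(0|k)+\sum_{a\ne0}|bR(a|k)|\,b\Big)+\sum_{a\ne0}|bR(a|k)|\,\big(w(b^a)-w(b)\big).$$

If $\hat w(p)=|p|\,w(p/|p|)$ is the homogeneous extension of $w$, differentiation gives

$$\mathcal L_kw(b)=\nabla\hat w(b)\cdot bR(0|k)+\sum_{a\ne0}\hat w(bR(a|k)),\qquad \nabla^2w(b)[\sigma_k(b)x]=\nabla^2\hat w(b)[b\circ\Gamma(k)x]. \tag{3.1}$$

### A Smooth Bellman Inequality

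**Lemma 1.** *For every $\delta>0$ there is a smooth convex function $u$ on $\Pi$ with $|u-V_r|\le\delta$ such that, for all $b$ and $k$,*

$$u(b)\ge bq(k)+\mathcal L_ku(b)+\tfrac12\Lambda_r\big(\sigma_k(b)^T\nabla^2u(b)\,\sigma_k(b)\big)-\delta. \tag{3.2}$$

*Proof.* Write $V=V_r$. Fix $k$ and an admissible $U$, and omit $k$ from the notation. All constants below are uniform in $k$ and $U$.

Let $\zeta$ be a standard normal vector with the dimension of the reading, and put

$$e_i=\exp\big(\sqrt t\,U^Tc_i\cdot\zeta-\tfrac t2\|U^Tc_i\|^2\big).$$

Given the state path on $[0,t]$, the density of the reading relative to $\mathcal N(0,tI)$, evaluated at $\sqrt t\,\zeta$, has this same form with $c_i$ replaced by its time average along the path.

Let $\Phi_a(\zeta)_{ij}$ be the integral of that density over the paths from $i$ to $j$ whose first alarm is $a$. Here $a=0$ means that there is no alarm. Separate the paths with no transition, one transition, and more than one. This gives, with errors measured in $L^1$,

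$$\Phi_0=(I+tR(0))\operatorname{diag}(e)+O(t^{3/2}),\qquad \Phi_a=tR(a)+O(t^{3/2})\quad(a\ne0).$$

Finitely many plans approximate $V$ uniformly on $\Pi$ to any accuracy. Attach them as the children of a root $(t,k,U)$, and always select the best one. The Lipschitz property of $V$ then yields

$$V(p)\ge t\,pq+t\sum_{a\ne0}V(pR(a))+(1-t)\,E\,V\big((p+t\,pR(0))\circ e\big)-O(t^{3/2})|p|. \tag{3.3}$$

Let $\psi$ be a smooth probability density supported in $[-\theta,\theta]^N$, and set

$$u_1(p)=\int V(p\circ\exp z)\,\psi(z)\,dz.$$

This function is convex, homogeneous, Lipschitz, and within $O(\theta)|p|$ of $V$. It is a convolution in logarithmic coordinates, and so it is smooth on the open orthant.

In those coordinates $\partial_iu_1$ is the convolution of the bounded function $\partial_iV$ with a smooth kernel. Hence $p_i\,\partial_{ii}u_1\le C_\theta$. Since the Hessian is positive semidefinite,

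$$\nabla^2u_1(p)[x]\le NC_\theta\sum_ix_i^2/p_i. \tag{3.4}$$

Apply (3.3) at $p\circ\exp z$ and integrate against $\psi$. Moving the factor $\exp z$ past a rate matrix costs $O(\theta)|p|$. Thus $u_1$ satisfies (3.3) with a further error $O(\theta t)|p|$.

The variables $e_i-1$ have mean zero, covariances $t\,c_i^TUU^Tc_j+O(t^2)$, and absolute third moments $O(t^{3/2})$. Expand at a fixed $p>0$, divide by $t$, and let $t\to0$. We obtain

$$u_1(p)\ge pq+\sum_{a\ne0}u_1(pR(a))+\nabla u_1(p)\cdot pR(0)+\tfrac12\sum_x\nabla^2u_1(p)[p\circ\Gamma x]-O(\theta)|p|, \tag{3.5}$$

where $x$ runs over the columns of $U$.

To obtain smoothness at the boundary, put $\hat u(p)=u_1(p+\tau|p|\mathbf 1)$, and let $u$ be its restriction to $\Pi$. Compare (3.5) at $p=b+\tau\mathbf 1$ with the same expression for $\hat u$ at $b$.

The terms of order zero and one differ by $O(\tau)$. In each second-order term, the two directions in which $u_1$ is differentiated differ by a vector with entries $O(\tau)$. Since $p_i\ge\tau$, (3.4) and the Cauchy–Schwarz inequality bound the resulting difference by $O(C_\theta\sqrt\tau)$.

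Choose $\theta$ small and then $\tau$ small. Using (3.1) and maximizing over $U$ gives (3.2). ∎

### The Balance of Information

Fix $h$, an automaton, a prior $\pi$ and an initial memory state $m_0$. Let $x_m$ be the row vector with entries

$$x_m(i)=(1-\beta)\sum_t\beta^t\Pr[i_t=i,\ m_t=m].$$

Put $\mu_m=|x_m|$ and $b_m=x_m/\mu_m$, ignoring memory states with $\mu_m=0$. These vectors satisfy

$$x_{m'}=h^2\pi\,\delta_{m'm_0}+\beta\sum_{m,k,o}\phi(k|m)\,\phi(m'|m,k,o)\,x_mP(o|k). \tag{3.6}$$

Consider the following random experiment. Draw $m$ from $\mu$ and $k$ from $\phi(\cdot|m)$, and set $X=b_m$.

- With probability $h^2$, set $Y=\pi$ and $m'=m_0$.
- Otherwise draw $o$ with probability $|XP(o|k)|$, let $Y$ be the normalization of $XP(o|k)$, and draw $m'$ from $\phi(\cdot|m,k,o)$.

Finally set $X'=b_{m'}$. By (3.6), $X'$ has the same law as $X$, and $X'=E[Y|m']$. The performance of the automaton is $E\,Xq(k)$.

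The passage from $X$ to $Y$ represents learning, and the passage from $Y$ to $X'$ represents forgetting. We record them by two measures on $\Pi$ whose values are positive semidefinite matrices:

$$S(F)=E\big[1_F(X)\,\sigma_k(X)\sigma_k(X)^T\big],$$

$$D(F)=2h^{-2}E\int_0^1(1-s)\,1_F\big(X'+s(Y-X')\big)\,(Y-X')\otimes(Y-X')\,ds.$$

Put $A=S-D$. In the next lemma, all constants depend only on the data of Section 1.

**Lemma 2.** *There is a constant $C_1$ such that, for every $C^3$ function $w$,*

$$\tfrac12\int\nabla^2w:dA=E\big[w(X)-\beta\mathcal L_kw(X)\big]-w(\pi)+O(h)\,E\|w\|_X. \tag{3.7}$$

*Here $\|w\|_X$ is the $C^3$ norm on the part of $\Pi$ within distance $C_1h$ of $X$.*

*Moreover, there is a measure $\nu\ge\operatorname{tr}S+\operatorname{tr}D$ on $\Pi$, of mass at most $C_1$, such that*

$$\Big|\int\nabla^2w:dA\Big|\le C_1\,\nu(Q)\,\big(\|w\|_{C^1}+h\|w\|_{C^3}\big) \tag{3.8}$$

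*whenever $Q\subset\mathbb R^d$ is a cube and $w$ vanishes at all points within distance $C_1h$ of its complement.*

*Proof.* Condition on $X=b$, on $k$, and on the occurrence of an ordinary observation. Let $\bar b$ be the normalization of $b+h^2bR(0|k)$. Bayes' rule gives

$$EY=\bar b,\qquad Y-b=h\,\sigma_k(b)\,\xi(k,\ell)+O(h^2).$$

The second moment of $Y-b$ is therefore $h^2\sigma_k(b)\sigma_k(b)^T+O(h^3)$. Expand $w$ to second order. Including the alarms and the event of probability $h^2$, we get

$$Ew(Y)-Ew(X)=h^2\Big(w(\pi)-Ew(X)+\beta E\mathcal L_kw(X)+\tfrac12\int\nabla^2w:dS\Big)+O(h^3)\,E\|w\|_X.$$

On the other hand, $E[Y-X'|m']=0$. Taylor's formula with integral remainder therefore gives exactly

$$Ew(Y)-Ew(X')=\tfrac{h^2}2\int\nabla^2w:dD.$$

The two left sides are equal, and (3.7) follows.

Taking $w(x)=\|x\|^2$ shows that $\operatorname{tr}D(\Pi)$ is bounded. Let $\nu$ be the sum of the following measures:

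- $\operatorname{tr}S$ and $\operatorname{tr}D$;
- the law of $X$ and the unit mass at $\pi$;
- the measure $F\mapsto E\sum_{a\ne0}|XR(a|k)|\,1_F(X^a)$.

Its mass is bounded. For $w$ as in (3.8), every term on the right of (3.7) is bounded by an integral over $Q$ against one of these measures. Enlarging $C_1$ gives (3.8). ∎

### Few Memory States Allow Few Directions

The measure $S$ is carried by the points $b_m$, of which there are at most $M$. This is the only way in which the size of the memory enters the proof. Write $\operatorname{eig}_j$ for the $j$-th largest eigenvalue, and use the Frobenius norm on matrices.

**Lemma 3.** *Fix integers $0\le r<d$ and positive numbers $\eta,\delta,C_1$. The following holds for all sufficiently small $h$.*

*Let $\nu$ be a measure on $\mathbb R^d$ of mass at most $C_1$. Let $A$ be a symmetric-matrix-valued measure that satisfies (3.8) and has $\|A(F)\|\le\nu(F)$ for all Borel sets $F$. Let $\Omega$ be a set of at most $h^{-(r+1-\eta)}$ points.*

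*Then there are finitely many disjoint cubes $Q$, each of side at most $\delta$, such that*

$$\operatorname{eig}_{r+1}A(Q)\le\delta\,\nu(Q), \tag{3.9}$$

*and the part of $\Omega$ that they leave uncovered has $\nu$-measure at most $\delta$.*

The proof is in the appendix.

### Proof of Theorem 1(a)

Take $u$ from Lemma 1 with $\delta=\varepsilon/4$, and put $W=\nabla^2u$. This matrix field is positive semidefinite, bounded and Lipschitz. We claim that

$$\int W:dA\le E\,\Lambda_r\big(\sigma_k(X)^TW(X)\,\sigma_k(X)\big)+o(1)\qquad(h\to0), \tag{3.10}$$

uniformly over priors and over automata of the permitted size.

If $r\ge d$, the expectation equals $\int W:dS$. Since $D$ is positive semidefinite, (3.10) then holds for every $M$.

If $r<d$, apply Lemma 3 to $\Omega=\{b_m\}$ with a parameter $\delta'$. Outside the cubes, the integral of $W:dA$ is at most that of $W:dS$, which is $O(\delta')$.

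For a cube $Q$ that meets $\Pi$, let $W_Q$ be the value of $W$ at a point of $Q\cap\Pi$. Put $A'=A(Q)-\delta'\nu(Q)I$. By (3.9), $A'$ has at most $r$ positive eigenvalues, and so does $W_Q^{1/2}A'W_Q^{1/2}$. Also $A'\preceq S(Q)$. Monotonicity of eigenvalues gives

$$W_Q:A'\le\Lambda_r\big(W_Q^{1/2}S(Q)W_Q^{1/2}\big).$$

The function $\Lambda_r$ is convex and homogeneous. The matrices $W_Q^{1/2}\sigma\sigma^TW_Q^{1/2}$ and $\sigma^TW_Q\sigma$ have the same nonzero eigenvalues. Hence

$$W_Q:A'\le E\big[1_Q(X)\,\Lambda_r\big(\sigma_k(X)^TW_Q\,\sigma_k(X)\big)\big].$$

Replace $A'$ by $A(Q)$, and replace $W_Q$ by $W$ on both sides. Summed over the cubes, these changes cost $O(\delta')$. Since $\delta'$ is arbitrary, (3.10) follows.

Now use (3.2), (3.10) and (3.7), in that order:

$$E\,Xq(k)\le E\big[u(X)-\mathcal L_ku(X)\big]-\tfrac12\int W:dA+\delta+o(1)=u(\pi)+\delta+o(1).$$

The right side is at most $V_r(\pi)+\varepsilon$ for small $h$. ∎

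## 4. THE DESIGN PROCEDURE

Choose finitely many $r$-channel plans such that, at every $\pi$, one of them is within $\varepsilon/4$ of $V_r$. It suffices to imitate each plan by an automaton and to take the disjoint union of these automata.

Given the state path, each reading is a nondegenerate Gaussian vector with bounded mean. The Borel partition at a node can therefore be replaced by a partition into finite unions of boxes, changing the outcome with arbitrarily small probability. We may thus assume that all partition boundaries have Lebesgue measure zero.

### The Randomized Design

Fix an integer $n$. At a node $(t,k,U)$, the memory holds

- the name of the node;
- a clock with $n$ stages;
- the first alarm received at the node;
- an integer vector $z$, with one entry for each column of $U$ and with entries bounded by $n^2/h$ in absolute value.

For a fixed plan and fixed $n$, this makes $O(h^{-r})=O(H^{r/2})$ states.

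COUNTING PROCEDURE:

1. Make decision $k$ and receive an observation.
2. If it is the first alarm at this node, record it. If it is an ordinary observation $\ell$, round each entry of $nU^T\xi(k,\ell)$ to an adjacent integer, at random and without bias. Add the result to $z$, clipping at the bounds.
3. Advance the clock with probability $nh^2/t$. At the $n$-th advance, move to the child that the plan prescribes for the reading $hz/n$ and the recorded alarm, and clear the registers. Return to step 1.

At a leaf the automaton repeats an arbitrary decision, earning a nonnegative reward.

*Proof of Theorem 1(b).* We let $h\to0$ and then $n\to\infty$. By induction from the leaves, it suffices to consider one node, entered in a given internal state. We show that the joint law of its duration, its discounted reward, the final internal state and the selected child converges to that of the plan.

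Suppose that decision $k$ is continued indefinitely. Let $\hat y(s)$ be $h$ times the sum of $U^T\xi(k,\ell)$ over the ordinary observations in the first $\lfloor s/h^2\rfloor$ steps.

On this time scale, the path of states and alarms converges to the continuous-time path. Given the path, the summands are independent and bounded. In state $j$ they have mean $hU^Tc_j(k)+O(h^2)$ and covariance $I+O(h)$. By the invariance principle for triangular arrays, $\hat y$ converges to $U^Ty$, jointly with the path.

Let $T$ be the number of steps spent at the node, and let $z(s)$ be the counter without clipping. Then, in probability,

$$h^2T\to t,\qquad \sup_{s\le2t}\|hz(s)/n-\hat y(s)\|\to0. \tag{4.1}$$

The first statement holds because $h^2T$ has mean $t$ and variance at most $t^2/n$. The second follows from Kolmogorov's inequality, since the scaled rounding errors have mean zero and total variance $O(n^{-2})$.

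Clipping requires an entry of $hz/n$ to exceed $n$ in absolute value, so by (4.1) its probability tends to zero. The limiting path is almost surely continuous at $t$, and the limiting reading almost surely avoids the partition boundaries. This gives the required convergence. ∎

### The Deterministic Design

When $L\ge2$, the observations can supply the randomness.

*Proof of Theorem 1(c).* Group the steps into blocks of length $\Delta=O(\log H)$, chosen so that every string of $\Delta$ ordinary observations has probability at most $h^3$ under $\lambda$.

Given a probability $p$, choose a lexicographic threshold such that the strings below it have $\lambda$-probability within $h^3$ of $p$. Comparing the current block with this threshold requires only the position in the block and a three-valued flag. We call the result a $p$-coin. Given the state path and no alarm in the block, its probability of success is $(p+O(h^3))(1+O(h\Delta))$.

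Advance the clock by an $(n\Delta h^2/t)$-coin at the end of each block.

For the counters, always round down. Let $\bar e_j$ be the mean, under $\lambda$, of the fractional part discarded in coordinate $j$. At the end of each block, add $\lfloor\Delta\bar e_j\rfloor$ to $z_j$, together with the outcome of a coin whose parameter is the fractional part of $\Delta\bar e_j$. These changes multiply the number of states by at most $3^{r+1}\Delta$.

Given the path, distinct blocks are independent. In a block without an alarm, the net rounding error has mean $O(h\Delta)$ and variance $O(\Delta)$. Scale by $h/n$ and sum over $O(h^{-2}/\Delta)$ blocks. The resulting mean is $O(1/n)$, and the variance is $O(1/n^2)$. Fluctuations within a block are $O(h\Delta)$.

The expected number of blocks containing an alarm is bounded. However their coins are defined, each such block changes the scaled error by $O(h\Delta)$ and the clock by at most one stage.

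Thus (4.1) still holds. The rest of the preceding proof uses only (4.1). ∎

## 5. THE UNDISCOUNTED CASE

Let $g_{(i,m)}(\phi)$ be the long-run average reward. With the criterion of [15], define

$$G_M=\sup_\phi\ \min_\pi\ \max_m\ \sum_i\pi_i\,g_{(i,m)}(\phi).$$

Let $V_r^\rho$ be the value (2.1) with the weight $\rho e^{-\rho t}$, and let $J_M^\rho$ be (1.3) with $\beta=1-\rho h^2$. Theorem 1 applies to this pair for each fixed $\rho>0$. To see this, replace $h$, $c$ and $R$ by $\sqrt\rho\,h$, $c/\sqrt\rho$ and $R/\rho$.

**Theorem 2.** *Suppose that $R_{ij}(0|k)\ge\kappa>0$ for all $k$ and all $i\ne j$. Then, as $\rho\to0$, $V_r^\rho$ converges uniformly on $\Pi$ to a constant $g_r$.*

*If $H\to\infty$, $M/H^{r/2}\to\infty$, and $M\le H^{(r+1-\eta)/2}$ for a fixed $\eta>0$, then $G_M\to g_r$.*

*Proof.* Take any sequence of memory sizes satisfying these conditions, and fix $\pi'\in\Pi$. Each step of (1.1) can be generated so that, with probability $\kappa h^2$, there is no alarm and the next state is drawn afresh from $\pi'$.

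The steps up to the first such event have expected normalized weight at most $\rho/\kappa$. The law of the observation at that event is within $O(h)$ of one that does not depend on the new state. Hence

$$J_M^\rho(\pi)\le J_M^\rho(\pi')+\rho/\kappa+O(h).$$

By Theorem 1,

$$\max V_r^\rho-\min V_r^\rho\le\rho/\kappa. \tag{5.1}$$

Every average reward of an automaton is the mean reward under some stationary law $x$ of the pair $(i,m)$. By stationarity this equals $\sum_{i,m}x(i,m)\,v_{(i,m)}$, for any discount factor. Therefore $G_M\le\max_\pi J_M^\rho(\pi)$.

Conversely, take the automaton of Theorem 1(b) for the rate $\rho$. By the minimax theorem there is a distribution $\iota$ on its memory states with

$$\sum_m\iota_mv_{(i,m)}\ge\min V_r^\rho-\varepsilon\quad\text{for all }i.$$

Modify the automaton so that, after each step, it redraws its memory state from $\iota$ with probability $\rho h^2$. Every stationary law of the modified chain is a discounted occupation law of the original chain, started from $\pi\otimes\iota$ for some $\pi$. All its average rewards are therefore at least $\min V_r^\rho-\varepsilon$.

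Thus, for every $\rho$,

$$\min V_r^\rho\le\liminf G_M\le\limsup G_M\le\max V_r^\rho.$$

Both assertions now follow from (5.1). ∎

## 6. EXAMPLE

We show that the levels $V_0,\dots,V_{N-1}$ can all be different.

Let the state be constant, with uniform prior $\pi$ and no alarms. Take $L=N+1$ and $c_i(k)=\alpha e_i$, where $e_i$ is now the $i$-th unit vector and $\alpha$ is small. The decisions are forecasts $f$ from a finite $\alpha^2$-net of $\Pi$. The reward is $q_i(f)=1-\frac12\|f-e_i\|^2$, so that

$$bq(f)=\tfrac12+\tfrac12\|b\|^2-\tfrac12\|f-b\|^2.$$

For any plan, let $b_t$ be the posterior given the whole path of the watched signals. The filtering equation [19] is $db_t=\sigma(b_t)U_t\,d\bar\omega_t$, where $\bar\omega$ is a Brownian motion. It implies that $E\|b_t-\pi\|^2=O(\alpha^2t)$.

The matrix $\sigma(\pi)$ is $\alpha/N$ times the projection onto $\mathbf 1^\perp$, and $\sigma(b)-\sigma(\pi)=O(\alpha\|b-\pi\|)$. For $r\le N-1$, Itô's isometry therefore gives

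$$E\|b_t\|^2\le\frac1N+\frac{\alpha^2rt}{N^2}+O(\alpha^3t^{3/2}).$$

Equality holds, up to the same error, for a constant $U$ with $r$ columns orthogonal to $\mathbf 1$. In that case $b_t$ is a continuous function of $(t,U^Ty_t)$, so plans with short durations and fine partitions can track it. Integrating against $e^{-t}$, we find

$$V_r(\pi)=\frac12+\frac1{2N}+\frac{\alpha^2r}{2N^2}+O(\alpha^3),\qquad 0\le r\le N-1. \tag{6.1}$$

For a small fixed $\alpha$ these values are strictly increasing. With $N=4$, Corollary 1 gives the following limiting shares of the value of the observations, each up to $O(\alpha)$.

| Memory $M=H^\gamma$ | Share attained |
|---|---|
| $0<\gamma<1/2$ | $0$ |
| $1/2<\gamma<1$ | $1/3$ |
| $1<\gamma<3/2$ | $2/3$ |
| $\gamma>3/2$ | $1$ |

## 7. CONCLUDING REMARKS

Platzman [15] compared the $M$-state design problem with the design of linear controllers of restricted order [13]. Theorem 1 gives the comparison a quantitative form. In a rapidly sampled system, the role of the order is played by the integer $\lfloor2\log M/\log H\rfloor$. It counts the weak signals that can be integrated at once. Everything else, including the approximate posterior and the elapsed time, needs only a bounded amount of memory in the randomized design at fixed accuracy.

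The theorem also bears on algorithms that enlarge $M$ gradually. The global optimum can be almost constant while $M$ grows by a factor $H^{1/2-\eta}$, and then rise by a fixed amount. A long stretch without progress need not indicate a poor local optimum, or that the unrestricted optimum has been reached.

Several ingredients come from earlier work.

- Problems of choosing what to observe have been studied as sensor scheduling [2] and as allocation of attention [14].
- Attaching a posterior to each memory state is central to [8, 18].
- The smoothing in Lemma 1 follows an idea of Krylov [11].
- Hellman [7] showed that deterministic hypothesis tests can replace randomized ones at a modest cost in memory.
- Lemma 3 is a finite-resolution relative of the structure and dimension theorems for measures that satisfy a linear differential constraint [6, 1]. It uses their idea of freezing the coefficients and exploiting ellipticity. Its count of scales is in the spirit of [9].

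Our results have definite limits. They concern the scaling (1.1), with $N$ and the other data fixed. They give no useful rate of convergence, and they do not make $V_r$ easy to compute. Performance in the transition ranges $M=H^{r/2+o(1)}$ remains undetermined. So does the question whether the factor $H^{-o(1)}$ in Corollary 1(iii) can be replaced by a constant.

## APPENDIX

### Proof of Lemma 3

The idea is that a cube on which $A$ has $r+1$ positive directions must spread its mass over many subcubes. This cannot happen at most scales around the points of a small set.

We may assume that $\eta<1$. Put

$$\gamma=r+1-\frac\eta2,\qquad c=\frac{\eta}{4\gamma},$$

and choose $\theta\in(0,1/4)$ so that

$$(2d+1)\,\theta\,C_1\le c\delta/4. \tag{A.1}$$

Let $B$ be a large integer, to be fixed below, and put $\kappa=B^{-4}$. The letter $C$ denotes constants that may depend on $d,r,\eta,\delta,\theta,C_1$, but not on $B$ or $h$.

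**Cubes.** We use a translate of the $B$-adic grid, whose half-open cubes at level $j$ have side $B^{-j}$. Cubes of zero $\nu$-measure are ignored. Put $A_Q=A(Q)/\nu(Q)$, so that $\|A_Q\|\le1$.

- The *core* of a cube $Q$ of side $s$ consists of its points at distance at least $\theta s$ from its complement.
- A child $Q'$ of $Q$ is *heavy* if $\nu(Q')\ge B^{-\gamma}\nu(Q)$. A cube has at most $B^\gamma$ heavy children.
- A cube $Q$ is *steady* if $\sum_{Q''}\nu(Q'')\,\|A_{Q''}-A_Q\|\le\kappa\,\nu(Q)$, where the sum runs over its descendants four levels down.

**Step 1: one cube.** We show that $B$ can be chosen so that the following holds. If $Q$ is steady, has side $s\in[h/\kappa,\kappa]$, and satisfies $\operatorname{eig}_{r+1}A_Q>\delta$, then

$$\nu\{x\in\text{core of }Q:\ x\text{ lies in a heavy child}\}\le\theta\,\nu(Q). \tag{A.2}$$

Use coordinates in which $Q$ is the unit cube. Let $w$ vanish within distance $\theta/2$ of its complement. In the original coordinates, apply (3.8) to $s^2w((x-x_0)/s)$, where $x_0$ is the corner of $Q$. This is permitted once $C_1\kappa<\theta/2$. Since $s\le\kappa$ and $h/s\le\kappa$, we get

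$$\Big|\int\nabla^2w:dA\Big|\le C\kappa\,\|w\|_{C^3}\,\nu(Q).$$

On each descendant four levels down, $\nabla^2w$ varies by at most $C\kappa\|w\|_{C^3}$. Since $Q$ is steady, we may therefore replace $dA$ by $A_Q\,d\nu$ at a cost of the same order. Thus

$$\Big|\int A_Q:\nabla^2w\ d\nu\Big|\le C\kappa\,\|w\|_{C^3}\,\nu(Q). \tag{A.3}$$

Let $P$ be the orthogonal projection onto the span of the first $r+1$ eigenvectors of $A_Q$. Let $A_P$ be the restriction of $A_Q$ to that span. Its eigenvalues lie in $(\delta,1]$.

On this $(r+1)$-dimensional space there is a smooth function $f$ with values in $[0,1]$ such that

- $f=1$ on the projections of all heavy children;
- the support of $f$ has volume at most $CB^{\gamma-(r+1)}=CB^{-\eta/2}$;
- $\|f\|_{C^3}\le CB^3$.

It is obtained by mollifying, at scale $1/B$, the indicator of a $1/B$-neighborhood of those projections.

Let $f_t$ be the convolution of $f$ with $\mathcal N(0,2tA_P)$, and put $g=-\int_0^1f_t\,dt$. The heat equation gives

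$$A_P:\nabla^2g=f-f_1,\qquad \|g\|_{C^3}\le CB^3.$$

Using the $L^1$ and $L^\infty$ norms of the Gaussian kernel and its gradient, we have, for $0<t\le1$,

$$|f_t|+\sqrt t\,\|\nabla f_t\|\le C\min\{1,\ B^{-\eta/2}t^{-(r+1)/2}\}.$$

By dominated convergence, $f_1$, $g$ and $\nabla g$ are uniformly bounded by a number $\epsilon_B$ that tends to zero as $B\to\infty$.

Let $\chi$ be a fixed smooth function with values in $[0,1]$. It equals one on the core and vanishes within distance $\theta/2$ of the complement of the cube. Take $w(x)=\chi(x)\,g(Px)$. Then $\|w\|_{C^3}\le CB^3$, and the product rule gives

$$A_Q:\nabla^2w(x)\ge\chi(x)f(Px)-C\epsilon_B.$$

By (A.3), the left side of (A.2) is at most $C(\epsilon_B+B^{-1})\,\nu(Q)$. Fix $B$ so large that this proves (A.2).

**Step 2: all levels.** Let $j_0$ be the least integer with $B^{-j_0}\le\min\{\kappa,\delta\}$, and let $j_1$ be the greatest with $B^{-j_1}\ge h/\kappa$. We use the levels $j_0\le j<j_1$. Their number is $J=\log_B(1/h)-O(1)$.

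Under a uniformly random translation of the grid, a given point misses the core of its level-$j$ cube with probability at most $2d\theta$. We can therefore fix a translation for which

$$\sum_j\nu\{x:\ x\text{ is outside the core of its level-}j\text{ cube}\}\le2d\theta\,C_1J. \tag{A.4}$$

Let $A_j(x)=A_Q$, where $Q$ is the level-$j$ cube containing $x$. This is a martingale for the normalized measure $\nu$, and it is bounded by one. Its increments are orthogonal, so

$$\sum_j\int\|A_{j+4}-A_j\|^2\,d\nu\le4C_1.$$

By the Cauchy–Schwarz inequality, a cube $Q$ that is not steady contributes more than $\kappa^2\nu(Q)$ to this sum. Hence

$$\sum_j\nu\{x:\ \text{the level-}j\text{ cube of }x\text{ is not steady}\}\le4C_1/\kappa^2. \tag{A.5}$$

Among the cubes of these levels that meet $\Omega$ and satisfy (3.9), select the maximal ones. They are disjoint, finite in number, and of side at most $\delta$.

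Suppose that the uncovered part of $\Omega$ has measure greater than $\delta$. Remove from it the points of mass less than $\frac\delta2h^{r+1-\eta}$. What remains is a set $\Omega'$ with $\nu(\Omega')>\delta/2$.

For $x\in\Omega'$, let $n(x)$ be the number of levels at which the child containing $x$ is not heavy. Following the cubes down toward $x$ gives

$$C_1B^{-\gamma n(x)}\ge\nu(\{x\})\ge\tfrac\delta2h^{r+1-\eta}.$$

Therefore $n(x)\le(1-2c)J+O(1)$. For small $h$, every $x\in\Omega'$ thus lies in a heavy child at no fewer than $cJ$ levels.

Every cube of these levels that contains such an $x$ has $\operatorname{eig}_{r+1}A_Q>\delta$, because $x$ is uncovered. At a level where $x$ lies in a heavy child, there are three possibilities: $x$ is outside the core, or its cube is not steady, or $x$ is counted in (A.2). Integrating over $\Omega'$ and using (A.4) and (A.5), we obtain

$$\frac{c\delta}2J\le(2d+1)\,\theta\,C_1J+\frac{4C_1}{\kappa^2}.$$

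By (A.1), this gives $c\delta J/4\le4C_1/\kappa^2$. Since $J\to\infty$ as $h\to0$, this is false for all sufficiently small $h$. The threshold for $h$ depends only on $d,r,\eta,\delta$ and $C_1$. ∎
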